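# When do local spheres classify better than local planes?

Claude

*Autonomous unpublished manuscript*

A local manifold approximation classifier fits a simple surface to the neighbors of a test point in each class and chooses the class whose surface passes closest. Spheres were proposed for this purpose because they can bend. This article asks whether they make fewer mistakes than planes. We take $n$ noiseless samples from each of two crossing hypersurfaces of dimension $p\ge2$, under conditions that generic strongly convex hypersurfaces satisfy. The best error rate of local planes is then $n^{-2/p}$. The best rate of Li and Dunson's spherical classifier is $(\log\log n/n)^{2/p}$, so it is slower however the local neighborhoods are sized. The cause is the direction of one simple regression. Reversing it gives a spherical classifier of the same cost whose best rate is $n^{-2/p}$ for $p\le4$ and $n^{-4/(p+4)}$ for $p\ge5$. The upper bound for this classifier extends to any codimension.

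## 1 Introduction

In many classification problems, the features in each class lie on a low-dimensional manifold, and the manifolds cross. Li and Dunson (2019) introduced local manifold approximation (LOMA) for this setting. Their spherical approximation (SPA) classifier fits a $p$-dimensional sphere to the $K$ nearest neighbors of the test point $x$ in each class, and compares the distances from $x$ to these spheres. Local planes had been used similarly by Vincent and Bengio (2002). Li and Dunson prefer spheres because they capture curvature. However, their theory concerns only the limiting error, and does not compare the two choices.

A cylinder shows why the comparison is delicate. Over a patch of radius $h$, every sphere misses the cylinder somewhere by an amount of order $h^2$, as does every plane. Li and Dunson accordingly expect SPA to deteriorate on cylinders, and suggest quadratic surfaces. Yet a classifier uses its fit at just one location, the center of the patch. There, bending too much in some directions can compensate for bending too little in others.

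We show that a suitable sphere fit achieves this cancellation and that the SPA fit does not. We call the resulting rule the central sphere approximation (CSA) classifier, after the classical name for the tangent sphere that matches the mean curvature. With random neighbors the cancellation is imperfect, and improving it requires a larger patch. The trade is profitable exactly when $p>4$.

The closest statistical work concerns approximation over a whole patch. Li, Mukhopadhyay and Dunson (2022) obtain better covering exponents for spheres on curves and on regions with nearly equal principal curvatures. They note that their estimation bound gives no better rate than local principal components analysis (PCA). Aamari and Levrard (2019) estimate a $C^k$ manifold at the Hausdorff rate $(\log n/n)^{k/p}$ using local polynomials of degree $k-1$. For crossing hypersurfaces this yields classification exponents $2/p$ with planes and $3/p$ with quadratics. The CSA exponent $4/(p+4)$ exceeds the first for $p\ge5$ and the second for $p\ge13$, although CSA adds only one regressor to a plane.

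We also build on work on sphere fitting. SPA uses essentially the fit of Kåsa (1976), whose preference for small circles under noise is well known. Al-Sharadqah and Chernov (2009) analyze it, together with the renormalizations of Pratt and Taubin, and our fit is a renormalization in the same spirit. Lejemble et al. (2021) expand an algebraic sphere fit on a continuous surface patch in $\mathbb R^3$ with known normals, relating it to mean curvature and higher derivatives. That is the nearest precedent for the cancellation. Our contribution is the sampling theory and the resulting sharp classification rates. The form of our error expansions follows Samworth (2012).

Section 2 defines the classifiers and states the results. Section 3 works through examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Local planes and local spheres

Let $M_1,M_2\subset\mathbb R^D$ be compact smooth $p$-dimensional submanifolds without boundary. Class $l$ has distribution $\rho_l$, with a smooth positive density $f_l$ on $M_l$. We observe $n$ independent points from each class, and the test point comes from either class with probability $1/2$. Throughout,
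$$K=K_n=o(n),\qquad h=(K/n)^{1/p},$$
with $K\ge p+1$ for planes and $K\ge p+2$ for spheres.

Let $x_1,\dots,x_K$ be the neighbors of $x$ in one class. Write $\bar x$ for their mean and $\langle\cdot\rangle$ for an average over them. Let the columns of $V$ be their first $p$ principal directions, and set
$$a(y)=V^\top(y-\bar x),\qquad b(y)=(I-VV^\top)(y-\bar x),\qquad s(y)=|y-\bar x|^2-\alpha_0-\alpha^\top a(y),$$
where $(\alpha_0,\alpha)$ minimizes $\langle s^2\rangle$. For a vector $\beta$ orthogonal to $V$, define
$$S_\beta=\{y:b(y)=\beta s(y)\}.$$
Then $S_0$ is the PCA plane. For $\beta\ne0$, $S_\beta$ is a $p$-sphere with center $c_\beta=\bar x+V\alpha/2+\beta/(2|\beta|^2)$ and squared radius $\alpha_0+|c_\beta-\bar x|^2$. We compare three fits.

* **LIN** takes $\beta=0$.
* **CSA** regresses $b$ on $s$, taking $\beta=\langle sb\rangle/\langle s^2\rangle$.
* **SPA**, which we study when $D=p+1$ so that $b$ is scalar, regresses $s$ on $b$. It takes $\beta=\langle b^2\rangle/\langle sb\rangle$ and then resets the radius to $\langle|x_i-c_\beta|\rangle$.

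To verify the last description, recall that the SPA center comes from regressing $|x_i-\bar x|^2$ on $(1,a,b)$, and note that $b$ is orthogonal to $(1,a)$. We use the least squares center of Li et al. (2022, Theorem 1); the formula in Li and Dunson (2019) has a sign misprint. Ties and degenerate fits may be resolved arbitrarily.

A surface fitted to a distant class might pass near $x$ by accident. We exclude this by applying the same coarse screen to all three rules.

> **Algorithm 1: CSA classifier**
>
> Set $\tau=h+n^{-1/p}\log^2n$. For each class $l$:
>
> 1. If no training point of class $l$ is within $\tau$ of $x$, set $\widehat d_l=\infty$.
> 2. Otherwise compute $b$ and $s$ from the $K$ nearest points of class $l$. Set $\beta=\langle sb\rangle/\langle s^2\rangle$ and $\widehat d_l=d(x,S_\beta)$.
>
> Return the class with the smallest $\widehat d_l$.

Let $\mathcal R^{\rm LIN}$, $\mathcal R^{\rm SPA}$ and $\mathcal R^{\rm CSA}$ denote the misclassification probabilities, averaged over the training data. Our upper bounds use the screen. **All lower bounds hold with or without it**, and so apply to the original SPA classifier.

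**Theorem 1.** *Let $D>p$ be arbitrary. Suppose that, for some $\gamma>0$,*
$$\rho_1\{d(\cdot,M_2)\le t\}+\rho_2\{d(\cdot,M_1)\le t\}=O(t^\gamma)\qquad(t\to0).$$
*There is a constant $K_0$ such that, for $K\ge K_0$,*
$$\mathcal R^{\rm LIN}=O(h^{2\gamma}),\qquad \mathcal R^{\rm CSA}=O\{(h^2K^{-1/2}+h^4)^\gamma\}.$$

No relation among the principal curvatures is assumed. Since $h^2K^{-1/2}=n^{-2/p}K^{2/p-1/2}$, the first term for CSA decreases with $K$ when $p>4$. Taking $K\asymp n^{4/(p+4)}$ gives error $O(n^{-4\gamma/(p+4)})$.

For sharp results we consider hypersurfaces. Let $A_l$ be the shape operator of $M_l$. Write $H_l=\operatorname{tr}(A_l)/p$ for the mean curvature and $A_l^\circ=A_l-H_lI$, and let $\|\cdot\|$ be the Frobenius norm.

**(A)** $D=p+1$, and $M_1$ and $M_2$ meet transversally in a nonempty set $\Gamma$.

**(B)** Neither $H_1$ nor $H_2$ vanishes anywhere on $\Gamma$.

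Let $\theta$ be the crossing angle and $\omega_p$ the volume of the unit $p$-ball. Put
$$h_l=\frac{h}{(\omega_pf_l)^{1/p}},\qquad \sigma_l^2=\frac{(p+2)(p^2+6p+16)}{8(p+4)(p+6)(p+8)}\|A_l^\circ\|^2,\qquad \mathcal I(F_l)=\sum_{l=1}^2\int_\Gamma\frac{F_lf_l}{\sin\theta},$$
where the integrals use $(p-1)$-dimensional volume.

**Theorem 2.** *Assume (A), let $K\to\infty$, and let $Z$ be standard normal. There are continuous functions $B_1,B_2$ on $\Gamma$ such that*
$$\mathcal R^{\rm LIN}=\mathcal I\Big(\frac{p|H_l|}{2(p+2)}h_l^2\Big)+o(h^2),$$
$$\mathcal R^{\rm CSA}=\mathcal I\Big(\mathbb E\big|\sigma_lh_l^2K^{-1/2}Z+B_lh_l^4\big|\Big)+o(h^2K^{-1/2}+h^4).$$
*If (B) also holds, then*
$$\mathcal R^{\rm SPA}\ge\mathcal I\Big(\frac{\|A_l^\circ\|^2}{4|H_l|}h_l^2\Big)+o(h^2),$$
*with equality when $K\ge C_0\log\log n$ for a sufficiently large constant $C_0$.*

Thus LIN pays for mean curvature, SPA pays for unequal principal curvatures, and CSA pays for neither at order $h^2$.

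If $M_l$ is written as the graph of $g$ over its tangent space at a point, the proof shows that $B_l$ there equals
$$-\frac{\Delta^2g(0)}{8(p+4)(p+6)}$$
plus a term involving only three derivatives of $g$ and two of $\log f_l$. An arbitrarily small quartic perturbation therefore makes it nonzero. For $p\ge2$, the following condition is consequently generic.

**(C)** Neither $A_1^\circ$ nor $B_1$ vanishes identically on $\Gamma$.

Say that a classifier has *best rate* $r_n$ if some sequence $K=o(n)$ gives $\mathcal R=O(r_n)$, while every such sequence gives $\liminf\mathcal R/r_n>0$.

**Theorem 3.** *Under (A), (B) and (C), the best rates are as follows.*

| | LIN | SPA | CSA |
|---|---|---|---|
| $p=2,3,4$ | $n^{-2/p}$ | $(\log\log n/n)^{2/p}$ | $n^{-2/p}$ |
| $p\ge5$ | $n^{-2/p}$ | $(\log\log n/n)^{2/p}$ | $n^{-4/(p+4)}$ |

*For $p=1$, under (A) and (B), LIN has best rate $n^{-2}$, while SPA and CSA have error $O(n^{-3})$ for a large fixed $K$.*

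The iterated logarithm comes from the denominator $\langle sb\rangle$ in SPA. With probability exponentially small in $K$, it is nearly zero and the fitted sphere collapses. These events contribute $e^{-\Theta(K)}h^2$ times a power of $\log n$ to the error. Suppressing them forces $K$ to grow, which enlarges $h$.

## 3 Worked Examples

These examples are evaluations of the theorems, not simulations.

### Cylinders

Take two unit cylinders in $\mathbb R^3$ with perpendicular axes at distance one, capped smoothly away from their intersection. Here $|H_l|=\|A_l^\circ\|^2=1/2$, so the coefficients of $h_l^2$ are $1/8$ for LIN and $1/4$ for SPA. For a common $K\ge C_0\log\log n$ and any smooth positive densities,
$$\mathcal R^{\rm SPA}/\mathcal R^{\rm LIN}\to2,\qquad \mathcal R^{\rm CSA}/\mathcal R^{\rm LIN}\to0.$$
On a patch of $S^1\times\mathbb R^{p-1}$, the ratio of the SPA and LIN coefficients is $(p-1)(p+2)/2$. It equals $54$ when $p=10$.

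### Ellipsoids

Transversally crossing ellipsoids satisfy (A) and (B), and satisfy (C) after a generic small perturbation. For $p=20$, the best rates are $n^{-1/10}$ for LIN and $n^{-1/6}$ for CSA. Halving these rates takes $1024$ and $64$ times as much data, respectively. Round spheres are reproduced exactly by both spherical fits, so (C) cannot simply be dropped.

## 4 Discussion

The results concern noiseless data, and the lower bounds concern hypersurfaces. They describe three specific classifiers and are not minimax statements. Local cubics are faster on smooth manifolds, but use order $Dp^3$ coefficients, against order $Dp$ for a plane or sphere. At realistic sample sizes, the constants in Theorem 2 are likely to matter more than the factor $\log\log n$.

Two extensions seem natural. One is to let the noise level decrease with $n$ and find where the advantage of CSA ends. The other is to analyze SPA in higher codimension, where it bends along a principal direction that need not agree with the mean curvature vector.

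## Appendix

Positive constants $c,C$ may change between occurrences. They do not depend on $n$, $K$ or $x$, and $n$ is always large.

### Preliminaries

Fix one class and drop its index. Suppose $d(x,M)\le\tau$, and put the origin $o$ at the point of $M$ nearest to $x$. In tangent and normal coordinates $(u,\zeta)$, we have $x=(0,w)$. Locally, $M$ is the graph of
$$g=Q+g_3+g_4+O(|u|^5),\qquad Q(u)=\tfrac12H|u|^2+Q^\circ(u).$$
Here $g_j$ is homogeneous of degree $j$, and the quadratic $Q^\circ$ has mean zero on every sphere about $0$. For a hypersurface, $Q^\circ(u)=u^\top A^\circ u/2$.

Let $|w|^2+R^2$ be the squared distance from $x$ to its $(K+1)$th neighbor. Every $y\in M$ has normal component $O(|y|^2)$, so $|y-x|^2-|w|^2\asymp|y|^2$. Fix a small $r_0>0$. Given $R\le r_0$, the $K$ neighbors, in random order, are independent and have the form
$$x_i=(Rv_i,R^2z(v_i)),\qquad z(v)=R^{-2}g(Rv).$$
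If $J$ is the density of $\rho$ in the coordinate $u$, then $v_i$ has density proportional to $J(Rv)$ on
$$\{v:|v|^2-2w\cdot z(v)+R^2|z(v)|^2<1\}.$$
In a unit direction $\nu$, the boundary of this set has radius $1-R^2|Q(\nu)|^2/2+O(R^3+|w|)$.

Let $\mathbb E_0$ denote expectation under the uniform law on the unit ball, and let $\eta=\nabla\log J(0)$. Taylor expansion gives, for each polynomial $P$,
$$\mathbb E(P\mid R)=\mathbb E_0P+R\,\mathbb E_0(P\,\eta\cdot v)+R^2T(P)+O(R^3+|w|).\tag{1}$$
The linear functional $T$ depends only on $Q$ and two derivatives of $\log J$, and does so continuously.

The $\rho$-mass of the open neighbor ball is at most a $\operatorname{Beta}(K+1,n-K)$ variable, with equality when $R\le r_0$. It is at least $cR^p$ and equals $\omega_pf(o)R^p\{1+O(R+|w|)\}$. Consequently:

* $\mathbb ER^q=O(h^q)$ for every $q>0$, and $ch\le R\le Ch$ with probability at least $1/2$.
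* If $K\to\infty$, then $R\{\omega_pf(o)\}^{1/p}/h\to1$ in probability. For fixed $K$, this ratio converges in distribution to a positive variable.

The event $R>r_0$ has probability $O(h^q)$ for every $q$. When $|w|\le\tau/2$, the screen removes the class with probability at most $e^{-cn\tau^p}\le e^{-c\log^2n}$. Both events are negligible in every bound below, and we discard them.

Let $\Lambda_1$ and $\Lambda$ be the reciprocals of the smallest eigenvalues of the empirical Gram matrices of the monomials in $v$ of degree at most one and three, respectively. Then $1\le\Lambda_1\le\Lambda$.

**Lemma 1.** *Let $m=\binom{p+3}{3}$. For $K\ge12m$ and $\lambda\ge1$,*
$$\mathbb P(\Lambda>\lambda\mid R)\le(C/\lambda)^{K/24}.$$

*Proof.* If $P$ has degree at most three and a unit coefficient vector, then $\{|v|\le2:|P(v)|\le t\}$ has volume at most $Ct^{1/3}$ (Carbery and Wright, 2001). Take a $\lambda^{-1/2}$-net of these polynomials, of size at most $C\lambda^{m/2}$. If $\Lambda>\lambda$, some member has $\langle P^2\rangle\le C/\lambda$. It then satisfies $|P(v_i)|\le C\lambda^{-1/2}$ at half of the points. The $v_i$ have bounded density, so a union bound gives $C^K\lambda^{m/2-K/12}$. ∎

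In particular, any prescribed moment of $\Lambda$ is uniformly bounded for $K\ge K_0$, if $K_0$ is large enough.

For a function $P(v)$, let $\ell_P$ be its least squares affine fit on the $v_i$, and put $\widetilde P=P-\ell_P$. For $P=|v|^2$, write $\ell_s$ and $\widetilde s$. The notation $O_*(t)$ means a quantity bounded by $C\Lambda_1^Ct$. When using Lemma 1, we allow $\Lambda$ in place of $\Lambda_1$. Define the *offset* of $S_\beta$ by
$$e=\beta s(o)-b(o).$$

**Lemma 2.** *Suppose $R\le c\Lambda_1^{-C}$. Under an isometric identification of the normal space with the orthogonal complement of $V$, every $y=(Rv,\zeta)$ with $|v|\le2$ satisfies*
$$s(y)=R^2\widetilde s(v)+O_*(R^4+|\zeta|^2),\qquad b(y)=\zeta-R^2\ell_z(v)+O_*(R^4+|\zeta|^2).\tag{2}$$
*In particular,*
$$e=R^2\{\ell_z(0)-\beta\ell_s(0)\}+O_*\{(1+|\beta|)R^4\}.\tag{3}$$
*If also $\kappa=(1+|\beta|)(R+|w|)\le c\Lambda_1^{-C}$, then*
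$$d(x,S_\beta)=|w-e|+O_*\{\kappa(|w|+|e|)\}.\tag{4}$$

*Proof.* The sample covariance has blocks $\Sigma_{uu}\succeq R^2I/\Lambda_1$, $\Sigma_{\zeta u}=O(R^3)$ and $\Sigma_{\zeta\zeta}=O(R^4)$. By the Davis–Kahan bound, its leading eigenspace is the graph of a linear map $L=O_*(R)$. Thus $a$ is an invertible affine function of $u+L^\top\zeta$. Using the isometry $\binom{-L^\top}{I}(I+LL^\top)^{-1/2}$,
$$b=(I+LL^\top)^{-1/2}\{\zeta-\bar\zeta-L(u-\bar u)\}.$$
Since $a$ and $b$ are uncorrelated,
$$\Sigma_{\zeta u}-L\Sigma_{uu}+\Sigma_{\zeta\zeta}L-L\Sigma_{u\zeta}L=0.\tag{5}$$
Hence $L=\Sigma_{\zeta u}\Sigma_{uu}^{-1}+O_*(R^3)$, which proves the formula for $b$.

Next, $R^{-2}s$ is the residual from regressing $|v-\bar v|^2+R^{-2}|\zeta-\bar\zeta|^2$ on $(1,v+R^{-1}L^\top\zeta)$. At the sample points, the response and regressors are within $O_*(R^2)$ of $|v-\bar v|^2$ and $(1,v)$. The regression coefficients therefore change by $O_*(R^2)$. This proves (2) and (3), and shows that $\alpha=O_*(R)$.

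Put $F=b-\beta s$. By (2), $|F(x)|\le C(R+|w|)$. On the ball of radius $2|F(x)|$ about $x$, the map $\beta s$ thus has Lipschitz constant $\delta=O_*(\kappa)\le1/2$. It follows that $d(x,S_\beta)\ge|F(x)|/(1+\delta)$. Conversely,
$$y\mapsto-F(x)+\beta\{s(x+y)-s(x)\}$$
is a contraction on $\{y\perp V:|y|\le2|F(x)|\}$. Its fixed point satisfies $x+y\in S_\beta$ and $|y|\le|F(x)|/(1-\delta)$. Finally, $F(o)=-e$ and $F(x)-F(o)=w+O_*(\kappa|w|)$, giving (4). ∎

We also need the effect of resetting the radius in SPA. If $r$ is the radius of $S_\beta$, then $|x_i-c_\beta|^2-r^2=s(x_i)-b(x_i)/\beta$. This residual has mean zero and mean square at most $\langle s^2\rangle\le CR^4$. The new radius $r'$ therefore satisfies
$$0\le r^2-r'^2\le\langle(|x_i-c_\beta|-r)^2\rangle\le CR^4/r^2.$$
Since $r\ge1/(2|\beta|)$,
$$|\widehat d^{\,\rm SPA}-d(x,S_\beta)|\le CR^4|\beta|^3.\tag{6}$$

### Proof of Theorem 1

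Let $\varepsilon=h^2$ for LIN and $\varepsilon=h^2K^{-1/2}+h^4$ for CSA. Fix $q>4\max(\gamma,1)$. We work on the event $\Lambda^C(R+\tau)\le c$. Since $\tau^2=O(h)$, Lemma 1 and Markov's inequality show that its complement has probability $O(h^q)$ for large $K_0$.

For LIN, (3) gives $e=O_*(R^2)$.

For CSA, we have $\langle\widetilde s^2\rangle\ge1/\Lambda$, so (2) gives
$$\beta=\langle\widetilde s\widetilde z\rangle/\langle\widetilde s^2\rangle+O_*(R^2)=O_*(1).$$
Let $\iota(P)$ be the intercept in the regression of $P$ on $\psi=(1,|v|^2,v)$. Then (3) becomes
$$e=R^2\iota(z)+O_*(R^4).\tag{7}$$
Choose the linear function $\ell$ satisfying $\mathbb E_0(v\ell)=\mathbb E_0\{v(g_3+Q^\circ\eta\cdot v)\}$ in each normal coordinate, and put
$$\phi=Q^\circ+R(g_3-\ell).$$
Both $|v|^2$ and $\ell$ have intercept zero, so
$$\iota(z)=\iota(\phi)+R^2\iota(g_4)+O_*(R^3).\tag{8}$$

Apply (1) to $\psi\phi$. The term of order one vanishes because $Q^\circ$ is even and has zero spherical means. The term of order $R$ vanishes by parity for the components $1$ and $|v|^2$, and by the choice of $\ell$ for the component $v$. Thus
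$$\mathbb E(\psi\phi\mid R)=R^2\mathbf t+O(R^3+|w|),\tag{9}$$
where $\mathbf t$ depends only on $Q$, $g_3$ and two derivatives of $\log J$. Since $\iota(\phi)$ is the first component of $\langle\psi\psi^\top\rangle^{-1}\langle\psi\phi\rangle$,
$$e=O_*\big(R^2|\langle\psi\phi\rangle-\mathbb E(\psi\phi\mid R)|+R^4+R^2|w|\big).$$
The centered average has bounded independent summands, so each of its conditional $L^j$ norms is $O(K^{-1/2})$.

For both classifiers, (4) and Cauchy–Schwarz now give
$$\big|\widehat d-|w|\big|\le|w|/4+W,\qquad \mathbb EW^q\le C\varepsilon^q.\tag{10}$$
Let $x\in M_1$ and $t=d(x,M_2)$. If $t>\tau$, the screen removes class 2. Otherwise $w=0$ for class 1 and $|w|=t$ for class 2, and an error requires $|\widehat d-|w||\ge t/2$ for one of them. Hence
$$\mathbb P(\text{error}\mid x)\le C\min\{1,(\varepsilon/t)^q\}+O(h^q).\tag{11}$$
Summing over dyadic ranges of $t$ gives $O(\varepsilon^\gamma)$. The same argument applies on $M_2$. ∎

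### Proof of Theorem 2

*Step 1: from offsets to errors.* Suppose $\varepsilon=O(h^2)$. Suppose also that there are random variables $E_l(\xi)$, for $\xi\in\Gamma$, such that
$$\widehat d_l(x)/\varepsilon\ \Rightarrow\ |t-E_l(\xi)|$$
whenever $x\to\xi$ and the signed distance from $x$ to $M_l$ is $\varepsilon t$. We claim that
$$\liminf\mathcal R/\varepsilon\ge\mathcal I(\mathbb E|E_l|).\tag{12}$$

Parametrize $M_1$ near $\Gamma$ by $\xi$ and the signed distance $\varepsilon t$ to $M_2$. The element of $\rho_1$ is $\{1+o(1)\}\varepsilon f_1\,dt\,d\xi/\sin\theta$. The two training samples are independent. For all but countably many $t$, the error probability therefore tends to $\mathbb P(|t-E_2|<|E_1|)$, whose integral over $t$ is $2\mathbb E|E_1|$. Fatou's lemma and averaging over the classes give (12), with or without the screen.

If (11) holds, possibly with an extra term whose integral is $o(\varepsilon)$, dominated convergence shows that $\mathcal R/\varepsilon$ converges to the right side of (12). Under (A), Theorem 1 applies with $\gamma=1$, so this covers LIN and CSA. By (4) and (6), whenever $\beta$ and $\Lambda_1$ are bounded in probability, $E_l$ is the limit in distribution of $e/\varepsilon$.

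*Step 2: LIN and SPA.* Put $\mu=\mathbb E_0|v|^2=p/(p+2)$. As $K\to\infty$, we have in probability
$$\ell_s\to\mu,\qquad \ell_z\to H\mu/2,\qquad \widetilde z\to\tfrac12H(|v|^2-\mu)+Q^\circ.$$
Integration in polar coordinates gives
$$\mathbb E_0(|v|^2-\mu)^2=\frac{4p}{(p+2)^2(p+4)},\qquad \mathbb E_0(Q^\circ)^2=\frac{\|A^\circ\|^2}{2(p+2)(p+4)}.$$
For SPA it follows that $\beta\to H/2+(p+2)\|A^\circ\|^2/(4pH)$. By (3), $e/R^2$ tends to $pH/\{2(p+2)\}$ for LIN and to $-\|A^\circ\|^2/(4H)$ for SPA. This proves the LIN expansion and the SPA lower bound.

*Step 3: CSA.* We first refine (7). Substitute $L=R\widetilde L$ in (5) and divide by $R^3$. The resulting equation involves only $\widetilde L$, $R^2$ and the covariances of $(v,z)$. By the implicit function theorem, $\widetilde L$ is smooth in the last two near their limiting values.

The formulas for $b$ and $s$ in the proof of Lemma 2 then show that $e/R^2$ is a smooth function of $R^2$ and the empirical moments of $(v,z)$ of degree at most four. At $R^2=0$ this function is $\iota(z)$. The limiting moments depend only on $Q$, so
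$$e/R^2=\iota(z)+R^2\{B'(Q)+o_P(1)\}$$
for a continuous function $B'$.

The first row of $\langle\psi\psi^\top\rangle^{-1}$ converges to a vector $\mathbf k^\top$ with
$$k(v):=\mathbf k^\top\psi(v)=\frac{p+2}{4}\{p+2-(p+4)|v|^2\}.$$
Use $\mathbb E_0|v|^{2j}=p/(p+2j)$, and note that the means of $(Q^\circ)^2$ and $g_4$ on the unit sphere are $\|A^\circ\|^2/\{2p(p+2)\}$ and $\Delta^2g(0)/\{8p(p+2)\}$. These give
$$\mathbb E_0(kQ^\circ)^2=\sigma^2,\qquad \mathbb E_0(kg_4)=-\frac{\Delta^2g(0)}{8(p+4)(p+6)}.$$
For $w=O(\varepsilon)$, equations (8) and (9) and the central limit theorem, applied conditionally on $R$, yield
$$e=R^2K^{-1/2}Z_n+BR^4+o_P(\varepsilon),\qquad Z_n\Rightarrow\sigma Z,$$
where $B=\mathbb E_0(kg_4)+\mathbf k^\top\mathbf t+B'(Q)$. Applying Step 1 along subsequences on which $h^4/\varepsilon$ converges proves the CSA expansion.

*Step 4: equality for SPA.* Let $x\in M_1$ and $t=d(x,M_2)\le\tau$; the other case is symmetric. Consider the fit to either class. By (A) and (B), $|H|\ge c$. Define
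$$N=\langle\widetilde s\,\widetilde Q\rangle.$$
We always have $|N|\le C$ and $\langle b^2\rangle\le CR^4$. When (2) applies, $\langle sb\rangle=R^4\{N+O_*(R)\}$.

Let $G$ be the event that all empirical moments of $v$ of degree at most six are within a small constant of their $\mathbb E_0$ values. For small $r_0$, Hoeffding's inequality gives $\mathbb P(G^c\mid R)\le Ce^{-cK}$. On $G$, the quantities $\Lambda$, $1/|N|$ and $\beta$ are bounded, so (10) holds with $W=CR^2$. It remains to show that $G^c$ contributes $o(h^2)$.

The event $|\widehat d-|w||\ge t/2$ requires
$$|N|\le C\Lambda^{C_1}(t+R^2/t)\tag{13}$$
for a constant $C_1$. Indeed, $R\le t+R^2/t$. If (13) fails with large enough constants, then $1+|\beta|\le C/|N|$, and (3), (4) and (6) bound the discrepancy by less than $t/2$. We claim that, for large $K$ and every $\delta>0$,
$$\mathbb P(G^c,\ |N|\le\Lambda^{C_1}\delta\mid R)\le Ce^{-cK}\delta.\tag{14}$$

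Both $\widetilde s$ and $\widetilde Q$ are empirically orthogonal to affine functions. Derivatives of the fitted coefficients therefore drop out when we differentiate $N$:
$$\nabla_{v_i}N=K^{-1}\nabla(\widetilde s\,\widetilde Q)(v_i).$$
The leading part of $\widetilde s\widetilde Q$ is $|v|^2Q$, so one of its partial derivatives is a cubic with coefficient norm at least $c$. On $\{\lambda/2<\Lambda\le\lambda\}$, some coordinate $v_{ij}$ thus satisfies
$$|\partial N/\partial v_{ij}|\ge cK^{-1}\lambda^{-1/2}.$$
As a function of $v_{ij}$ alone, $N$ is rational of degree bounded in terms of $p$, and so has boundedly many monotone pieces. Given the other $K-1$ points, the probability that this derivative bound holds and $|N|\le\lambda^{C_1}\delta$ is therefore at most $CK\lambda^{C_1+1/2}\delta$.

On $G^c\cap\{\Lambda>\lambda/2\}$, those $K-1$ points violate the definition of $G$ with half the tolerance, and their own value of $\Lambda$ exceeds $\lambda/4$. Apply Hoeffding's inequality and Lemma 1 to them, and sum over $i$, $j$ and dyadic $\lambda$. The left side of (14) is at most
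$$CK^2\delta\sum_{\lambda=1,2,4,\dots}\lambda^{C_1+1/2}\min\{e^{-cK},(C/\lambda)^{(K-1)/24}\}.$$
This proves (14), with a smaller $c$.

By (13) and (14), the contribution of $G^c$ is at most
$$Ce^{-cK}\int_0^\tau\min\{1,t+h^2/t\}\,dt\le Ce^{-cK}h^2\log^4n.$$
This is $o(h^2)$ for $K\ge C_0\log\log n$. ∎

### Proof of Theorem 3

*Upper bounds.* In Theorem 1, take $K=K_0$ for LIN, and also for CSA when $2\le p\le4$. Take $K\asymp n^{4/(p+4)}$ for CSA when $p\ge5$. For SPA, use Theorem 2 with $K=\lceil C_0\log\log n\rceil$.

If $p=1$, then $Q^\circ=0$. On the event $\Lambda^C(R+\tau)\le c$, equation (2) and (B) give $\beta=H/2+O_*(R)$ for both spherical fits. Hence $e=O_*(R^3)$ by (3). In view of (6), the proof of Theorem 1 applies with $\varepsilon=h^3$.

For the lower bounds, we may pass to a subsequence on which $K$ is either constant or tends to infinity.

*Lower bounds for LIN and CSA.* If $K\to\infty$, Theorem 2 gives $\mathcal R^{\rm LIN}\ge ch^2$. Also $\mathbb E|uZ+u'|\ge\max(|u|\,\mathbb E|Z|,|u'|)$ for real $u,u'$, so (C) gives
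$$\mathcal R^{\rm CSA}\ge c(h^2K^{-1/2}+h^4).$$
Minimizing over $K$ gives the stated rates.

If $K$ is fixed, the $v_i$ converge to independent uniform points, independent of the limit of $R/h$. Lemma 2 shows that $e/R^2$ converges to the value at $0$ of the least squares fit of $Q$ in a space $\mathcal F$. This space is $\operatorname{span}(1,v)$ for LIN and $\operatorname{span}(\psi)$ for CSA.

That value is a rational function of the $v_i$. We show that it is not identically zero when $Q\notin\mathcal F$. Let $j=\dim\mathcal F$, and let $\mathcal F_0$ be the $j$-dimensional space of functions in $\mathcal F+\mathbb RQ$ that vanish at $0$. A generic set of $j$ points admits unique interpolation in both $\mathcal F$ and $\mathcal F_0$. Place the $K$ points on such a set, using every location. Then $Q$ minus its fit is a nonzero function vanishing at all $j$ points. It cannot belong to $\mathcal F_0$, so the fit is nonzero at $0$.

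By (B) for LIN and (C) for CSA, we obtain $\mathbb E|E_1|>0$ on a nonempty open subset of $\Gamma$. Now (12) gives $\liminf n^{2/p}\mathcal R>0$, which suffices in every case.

*Lower bound for SPA.* We prove that
$$\mathcal R^{\rm SPA}\ge e^{-C_2K}h^2\log n\qquad(p+2\le K\le\log\log n)\tag{15}$$
for a constant $C_2\ge1$. For $K\le(2C_2)^{-1}\log\log n$, this is at least $n^{-2/p}(\log n)^{1/2}$. For larger $K$, Theorem 2 gives $\mathcal R^{\rm SPA}\ge ch^2\ge c(\log\log n/n)^{2/p}$. Thus (15) completes the proof.

Choose $\xi_0\in\Gamma$ where $A_1^\circ\ne0$. Use continuous orthonormal frames near $\xi_0$, and let $Q_0$ be the quadratic form of $M_1$ there. On the sphere $|v|=1/2$, the function $Q_0$ is even and nonconstant, so it is not affine.

We can therefore choose $u_1,\dots,u_{p+2}$ on this sphere, with the first $p+1$ affinely independent, such that $\chi(Q_0)\ne0$. Here $\chi(P)$ is the value of $P$ at the last point minus the value there of its affine interpolant on the others.

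Distribute the $K$ points as evenly as possible over these locations, so that each has weight at least $1/(2p+4)$. Move the last location to $(1+\lambda)u_{p+2}$, for $|\lambda|\le\lambda_0$. The residual space for affine regression is one-dimensional. Hence $\langle\widetilde P\widetilde P'\rangle$ equals $\chi(P)\chi(P')$ times a positive factor of order one. Moreover,
$$\chi(|v|^2)=\{(1+\lambda)^2-1\}/4,$$
and $\ell_s\equiv1/4$ at $\lambda=0$. For a small fixed $\lambda_0$, it follows that $N$ has opposite signs at the two ends of the path, with $|N|\ge c$ there. Along the path,
$$\Lambda_1\le C,\qquad \langle\widetilde Q^2\rangle\ge c,\qquad \ell_s(0)\ge c,\qquad \max_i|v_i|\le3/4.\tag{16}$$

The regression quantities here are smooth functions of $Q$ and finitely many empirical moments. These properties therefore persist when $Q$ and each point are perturbed by at most a small constant independent of $K$. Also, $N$ is uniformly Lipschitz in $\lambda$.

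For $0<\delta\le c$, each perturbed path thus spends time at least $c\delta$ in $\{\delta\le N\le2\delta\}$. The perturbations of the $K$ points have volume at least $e^{-CK}$. By Fubini's theorem and translation invariance, the configurations satisfying (16) and $\delta\le N\le2\delta$ have volume at least $e^{-CK}\delta$. Their conditional probability obeys the same bound, because the density of $v$ is bounded below on $|v|\le3/4$.

Let $x\in M_1$ be near $\xi_0$. Intersect this event with $\{ch\le R\le Ch\}$, and suppose $C'h\le\delta\le c'$, with $C'$ large and $c'$ small. Then (2) gives $|\beta|\asymp1/\delta$, and $|\beta|R$ is small. Equations (3), (4) and (6) imply
$$\mathbb P(\widehat d_1\ge ch^2/\delta)\ge e^{-CK}\delta.\tag{17}$$

For class 2, (B) gives $Q\ne0$, so generic locations satisfy $\chi(|v|^2)\chi(Q)\ne0$. With probability at least $e^{-CK}$, we have $R\le Ch$ and the $v_i$ cluster evenly around $p+2$ such locations. Then $\Lambda_1$ and $\beta$ are bounded. Writing $t=d(x,M_2)$, Lemma 2 and (6) give $\widehat d_2\le C(t+h^2)$.

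For $Ch^2\le t\le ch$, apply (17) with $\delta$ a sufficiently small multiple of $h^2/t$. By independence of the classes, $x$ is misclassified with probability at least $e^{-CK}h^2/t$. Integrating over the part of $M_1$ near $\xi_0$ gives
$$\mathcal R^{\rm SPA}\ge e^{-CK}h^2\int_{Ch^2}^{ch}\frac{dt}{t}.$$
Since $\log(1/h)\asymp\log n$ in this range of $K$, this proves (15). ∎
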